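# Predict-then-Calibrate at the Minimax Rate: One Calibration for Every Feasible Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual linear programming, a fixed prediction model can be corrected by smoothing its residuals on $T$ validation samples. Sun, Liu and Li (2023) bounded the resulting regret by $O(T^{-s/(2s+2d)}\log T)$ when the residuals lie in $[-1,1]^n$ and their conditional mean is $s$-Hölder in a $d$-dimensional covariate. The best exponent of $T$, namely $\kappa=s/(2s+d)$, is classical. We determine how the minimax regret depends on the linear program itself. For every feasible region, it is $T^{-\kappa}$ times the $\ell_p$-diameter of the region, where $1/p=1/2+\kappa$, up to logarithmic factors in $n$. We find it up to constants for every symmetric region. Over standard-form programs with $m$ constraints in the unit ball, it is of exact order $(m\log(en/m)/T)^\kappa$. A single calibration attains all these rates, without seeing the constraints and without assumptions on the covariate distribution. Kernel smoothing with one bandwidth, however tuned, can be worse by a power of $n$.

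## 1 Introduction

A contextual linear program (LP) has an unknown cost vector $c\in\mathbb R^n$ and an observed covariate $z\in[0,1]^d$. In the predict-then-calibrate approach of Sun, Liu and Li (2023), a predictor $\hat f$ of the cost is taken as given, and validation data are used to learn about the residual $r=c-\hat f(z)$. Their generalization theorem (Proposition 4) assumes bounded residuals, an $(s,L)$-Hölder conditional mean, a smooth covariate density, and a feasible region in the Euclidean unit ball. With probability $1-\delta$, it bounds the regret by

$$
O\Big(\big(L\delta^{-1}+\sqrt n\,\delta^{-1/2}\big)\,T^{-\frac{s}{2s+2d}}\log T\Big). \tag{1}
$$

The factor $\sqrt n$ is displayed in their Proposition 6, from which the theorem is derived.

The exponent in (1) can be raised to $\kappa=s/(2s+d)$ by known methods (Stone, 1982; Hu, Kallus and Mao, 2022). These methods control regret through the Euclidean estimation error. They therefore give the same bound for a simplex as for a ball, and do not say how much data a given LP needs. This paper answers that question, with three contributions.

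- First, we analyze a calibration that projects an estimate onto a sequence of boxes, from a coarse bandwidth to fine ones. Its regret bound holds for all feasible regions at once, for every predictor and every covariate distribution.

- Second, we prove matching lower bounds. They match up to constants for each symmetric region and for the class of standard-form LPs of each size. For every other region they match up to a factor $\log^{1+\kappa}(en)$. The exact answer has one form for $s<1$ and another for $s=1$.

- Third, we show that the gain requires a change of algorithm. On a box, kernel smoothing loses a power of $n$ for every bandwidth and every ambiguity radius.

We next place these results among the related lines of work.

**Regret in contextual LP.** The closest result is by Hu, Kallus and Mao (2022). For Hölder cost functions, and under their normalization and design assumptions, their plug-in bound is of order $\sqrt n\,T^{-\kappa}$ times the Euclidean radius of the region. They also treat higher smoothness and margin conditions, which we do not. El Balghiti et al. (2019) and Liu and Grigas (2021) give bounds for hypothesis classes of limited complexity. Yang and Yuan (2026) show that Gaussian width governs the minimax regret when there are no covariates and the noise covariance is fixed. That problem has no smoothing bias.

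**Correcting a black box.** Li and Zhang (2026) and Zhou (2026) derive minimax rates for correcting a fixed predictor of a scalar response under squared loss. Conrad et al. (2026) obtain the exponent $\kappa$ for conditional coverage in localized conformal prediction. Zhao, Jiang and Qi (2026) give conformal certificates for the regret of a contextual LP. Our question concerns the dependence of the minimax regret on the feasible region.

**Adaptive smoothing.** In each coordinate, our algorithm is a variant of Lepski's method (Lepski, Mammen and Spokoiny, 1997) and of the intersection of confidence intervals (Goldenshluger and Nemirovski, 1997). The scalar oracle inequality is of their type. What we add is the analysis of many coordinates that share one Euclidean smoothness constraint. Sorted weights $\log(en/i)$ are familiar from Slope (Bellec, Lecué and Tsybakov, 2018). For $s=1$ we adapt the weighted maximal inequality of Fefferman and Stein (1971) and the pointwise gradient bounds of Hajłasz (1996). For $s<1$, our lower bound places different scales in orthogonal directions, as in the embedding of Assouad (1983).

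## 2 Problem Setup

Fix $0<s\le1$ and $L>0$. Let $\mathfrak P$ be the set of laws of $(z,r)$ on $[0,1]^d\times[-1,1]^n$ for which $\theta(z)=\mathbb E[r\mid z]$ has a version satisfying

$$
\|\theta(z)-\theta(z')\|_2\le L\|z-z'\|_2^s\qquad\text{for all }z,z'\in[0,1]^d. \tag{2}
$$

These are the assumptions of Sun, Liu and Li with the density conditions removed. For $s>1$, condition (2) forces $\theta$ to be constant, so the restriction $s\le1$ excludes no distribution.

The validation pairs $(z_t,r_t)$, $1\le t\le T$, are i.i.d. from a law in $\mathfrak P$. The target covariate $z_0$ is an independent copy of $z_1$. A *region* is a nonempty compact convex set $\mathcal X\subset\mathbb R^n$. The regret of a decision $x\in\mathcal X$ is

$$
\operatorname{Reg}(x)=\big(\hat f(z_0)+\theta(z_0)\big)^\top(x-x^{\rm opt}),
$$

where $x^{\rm opt}$ minimizes the conditional expected cost over $\mathcal X$. The minimax regret is

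$$
R_T(\mathcal X)=\sup_{\hat f}\ \inf_{\hat x}\ \sup_{\mathcal P\in\mathfrak P}\ \mathbb E\operatorname{Reg}(\hat x).
$$

The infimum is over all rules, possibly randomized, that see $\mathcal X$, $\hat f$, the data and $z_0$.

The symbols $\lesssim$ and $\asymp$ hide constants depending only on $(s,d)$, and $C$ denotes such a constant. Put

$$
\kappa=\frac{s}{2s+d},\qquad \frac1p=\frac12+\kappa,\qquad \frac1q=\frac12-\kappa,\qquad \rho=L^{1-2\kappa}T^{-\kappa}.
$$

Then $p$ and $q$ are conjugate, and $2<q\le6$. With $\nu(h)=TL^2h^{2s+d}$, the bias and the noise at bandwidth $h$ can be written as

$$
Lh^s=\rho\,\nu(h)^\kappa,\qquad (Th^d)^{-1/2}=\rho\,\nu(h)^{-1/q}. \tag{3}
$$

To see why $p$ appears, consider two decisions that differ by one unit in $k$ coordinates. Their estimated cost difference has bias up to $\sqrt k\,Lh^s$. Its noise can be as large as $k/\sqrt{Th^d}$, because the residuals may be correlated. The two balance at $\nu(h)=k$, where both equal $\rho k^{1/p}$.

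For real $y\in[1,n]$, write $\ell_y=\log(en/y)$. The function $y\ell_y$ is increasing and at most $n$. For $u\in\mathbb R^n$, let $u_1^*\ge\dots\ge u_n^*$ be the sorted absolute values of its entries, and define

$$
\|u\|_\diamond=
\begin{cases}
\displaystyle\sum_{i=1}^n u_i^*\,i^{-1/q}\,\ell_i^\kappa, & s<1,\\[3mm]
\displaystyle\Big(\sum_{i=1}^n\big(u_i^*\,\ell_i^\kappa\big)^p\Big)^{1/p}, & s=1.
\end{cases} \tag{4}
$$

The weights decrease in $i$, so (4) is a maximum of weighted norms over permutations, and hence a norm. We also use the weak norm $\|u\|_{p,\infty}=\max_i i^{1/p}u_i^*$. Let $D_\diamond(\mathcal X)$, $D_1(\mathcal X)$ and $D_{p,\infty}(\mathcal X)$ denote the corresponding diameters of $\mathcal X$.

## 3 Multiscale Calibration for Contextual LP

The calculation above calls for a different bandwidth for each $k$. Algorithm 1 combines these bandwidths in one estimate. Let $h_j=2^{-j}$. For $j\ge0$, let $Q_j(z)$ be the cell containing $z$ in the dyadic partition of $[0,1]^d$ with side $h_j$.

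> **Algorithm 1: Multiscale Box Calibration**
>
> 1. Input: validation data, model $\hat f$, target covariate $z_0$, integer $j_*$.
> 2. Compute $r_t=c_t-\hat f(z_t)$. Set $\hat\theta=0$ and $j_+=\max\{j_*,0\}$.
> 3. For $j=j_+,j_++1,\dots$, let $S_j=\{1\le t\le T:z_t\in Q_j(z_0)\}$ and
> $$M_j=1+|S_j|,\qquad \bar r_j=\frac1{M_j}\sum_{t\in S_j}r_t,\qquad w_j=\frac{1+\sqrt{6d(j-j_*)}}{\sqrt{M_j}}.$$
> Replace $\hat\theta$ by its projection onto the box $\bar r_j+[-w_j,w_j]^n$.
> 4. Output $\hat\theta$. Given a region $\mathcal X$, choose $\hat x\in\arg\min_{x\in\mathcal X}(\hat f(z_0)+\hat\theta)^\top x$.

If $S_{j+1}=S_j$, the new box contains the old one and the projection does nothing. Thus at most $T+1$ projections are needed. Once the samples are sorted by the level at which they leave the cell, Step 3 takes $O(nT)$ arithmetic operations.

### 3.1 Algorithm Analysis

Let $\Delta=0$ if $TL^2\ge n$. Otherwise let $\Delta=\sqrt{T^{-1}\log(en/(TL^2))}$.

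**Proposition 1.** *Let $j_*$ be the largest integer with $\nu(2^{-j_*})\ge n$. For every law in $\mathfrak P$ there is a random variable $Z\ge0$, with $\mathbb P(Z>t)\le Ct^{-2}$ for all $t>0$, such that almost surely*

$$
\big|u^\top(\hat\theta-\theta(z_0))\big|\le Z\big(\rho\|u\|_\diamond+\Delta\|u\|_1\big)\qquad\text{for all }u\in\mathbb R^n. \tag{5}
$$

*Consequently, simultaneously for all regions $\mathcal X$,*

$$
\operatorname{Reg}(\hat x)\le Z\big(\rho D_\diamond(\mathcal X)+\Delta D_1(\mathcal X)\big).
$$

In particular, $\mathbb EZ\lesssim1$, and $Z\lesssim\delta^{-1/2}$ with probability $1-\delta$. Because the bound is simultaneous, the constraints may be random and may arrive after the calibration.

For comparison with (1), let $\mathcal X$ lie in the Euclidean unit ball, so that $D_\diamond(\mathcal X)\lesssim n^\kappa$. Apply the proposition with $\max\{L,\sqrt{n/T}\}$ in place of $L$. With probability $1-\delta$,

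$$
\operatorname{Reg}(\hat x)\lesssim\delta^{-1/2}\Big(L^{1-2\kappa}(n/T)^\kappa+\sqrt{n/T}\Big)\lesssim \delta^{-1/2}(L+\sqrt n)\,T^{-\kappa}.
$$

Knowledge of $s$ and $L$ affects only logarithms. Suppose $TL^2\ge1$, and take $j_*=-\lceil\log_2n\rceil$. This is the prescribed choice after padding the residuals with zeros to dimension $\bar n=\lfloor\nu(2^{-j_*})\rfloor\le TL^2(2n)^{2s+d}$. Hence (5) holds with $\bar n$ in place of $n$ in $\ell_i$ and $\Delta$.

Inequality (5) also defines an ambiguity set for the conditional mean. Its robust counterpart has a guarantee that depends only on the optimal decision.

**Corollary 1.** *Let $\operatorname{pen}(x)=C\delta^{-1/2}(\rho\|x\|_\diamond+\Delta\|x\|_1)$ with $C$ large enough. Let $\tilde x$ minimize $(\hat f(z_0)+\hat\theta)^\top x+\operatorname{pen}(x)$ over $\mathcal X$. With probability $1-\delta$, the optimal value is an upper bound on the conditional expected cost of $\tilde x$, and $\operatorname{Reg}(\tilde x)\le2\operatorname{pen}(x^{\rm opt})$.*

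### 3.2 Value of Multiple Bandwidths

Algorithm 4 of Sun, Liu and Li forms a kernel average $r_0$ of the residuals with one bandwidth $h$. It then minimizes $(\hat f(z_0)+r_0)^\top x+\varepsilon\|x\|_2$. The choice $\varepsilon=0$ gives the usual kernel plug-in rule.

Fix a kernel that lies between two positive constants on $[-1,1]^d$ and vanishes elsewhere. Set $r_0=0$ when the window is empty, and break ties by a fixed rule.

**Proposition 2.** *Let $L=1$, $T\ge n\ge2$, and $\mathcal X=[0,\frac12]\times[0,\frac12n^{-1/p}]^{n-1}$. Algorithm 1 has expected regret $\lesssim(\log(en)/T)^\kappa$. For every $h>0$ and $\varepsilon\ge0$, there are a predictor and a law in $\mathfrak P$ under which the kernel rule has expected regret*

$$
\gtrsim n^{\kappa(1-2\kappa)}\,T^{-\kappa}.
$$

*The last constant may also depend on the kernel.*

The long side of the box needs a small bandwidth, while the many short sides need a large one. The proofs for this section are in Appendix A.

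## 4 Minimax Regret

Throughout this section we assume

$$
n\ge4\qquad\text{and}\qquad\rho\log^\kappa(en)\le1. \tag{6}
$$

For $L=1$, the second condition follows from the sample-size condition in each proposition. All lower bounds use $\hat f=0$, uniform covariates, and residuals with a conditional density. They therefore also hold under the stronger distributional assumptions of Sun, Liu and Li. The proofs are in Appendix B.

Call a region *symmetric* if it is invariant under permutations of the coordinates and, with each $x$, contains every $y$ satisfying $0\le y\le|x|$ coordinatewise. Examples are the unit ball of any norm invariant under permutations and sign changes, and the nonnegative part of such a ball.

**Proposition 3.** *If $TL^2\ge n$, every symmetric region satisfies*

$$
R_T(\mathcal X)\asymp L^{1-2\kappa}\,T^{-\kappa}\,D_\diamond(\mathcal X).
$$

The table evaluates this formula. Its constants may also depend on $a$.

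| Region | Order of $R_T(\mathcal X)/\rho$ |
|---|---|
| $0\le x\le1,\ \sum_i x_i\le k$, for an integer $1\le k\le n$ | $k^{1/p}\log^\kappa(en/k)$ |
| $\lVert x\rVert_a\le1$, with $1\le a<p$ | $\log^\kappa n$ |
| $\lVert x\rVert_p\le1$, with $s=1$ | $\log^\kappa n$ |
| $\lVert x\rVert_p\le1$, with $s<1$ | $\sqrt{\log n}$ |
| $\lVert x\rVert_a\le1$, with $a>p$ | $n^{1/p-1/a}$ |

The third and fourth rows show that the case distinction in (4) is necessary. For $s<1$, coordinates that oscillate at different scales can each use a constant share of the Hölder constant. For $s=1$, all scales share one bound on the Jacobian.

The next result is the sharp form of (1) for LPs of a given size. It allows far more variables than samples.

**Proposition 4.** *Let $1\le m\le n$ and $TL^2\ge m\log(en/m)$. Let $\mathcal X$ range over the regions $\{x:Ax=b,\ x\ge0\}$ in the Euclidean unit ball for which $A$ has at most $m$ rows. Then*

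$$
\sup_{\mathcal X}R_T(\mathcal X)\asymp L^{1-2\kappa}\Big(\frac{m\log(en/m)}{T}\Big)^\kappa .
$$

Finally, Algorithm 1 is nearly optimal on each individual region, even against rules designed for that region.

**Proposition 5.** *If $TL^2\ge n$, every region satisfies*

$$
\rho\,D_{p,\infty}(\mathcal X)\ \lesssim\ R_T(\mathcal X)\ \lesssim\ \rho\,D_\diamond(\mathcal X)\ \le\ \rho\log^{1+\kappa}(en)\,D_{p,\infty}(\mathcal X).
$$

Since $\|u\|_{p,\infty}\le\|u\|_p\le\log^{1/p}(en)\|u\|_{p,\infty}$, this gives the description by the $\ell_p$-diameter in the abstract.

For a polytope with $0/1$ vertices and Hamming diameter $k\ge1$, the two bounds are of order $\rho k^{1/p}$ and $\rho k^{1/p}\log^\kappa(en/k)$. As an example, take $L=1$ and monotone paths across a $g\times g$ grid, where $n\asymp g^2$ and $k\asymp g$. The minimax regret is $g^{1/2+\kappa}T^{-\kappa}$ up to a factor $\log^\kappa g$. A bound of $\sqrt n\,T^{-\kappa}$ times the Euclidean radius gives $g^{3/2}T^{-\kappa}$.

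## 5 Conclusion

For bounded residuals with a Hölder conditional mean, separating calibration from optimization costs little. One estimate, computed without the constraints, is minimax up to constants on symmetric regions and over standard-form LPs. It is minimax up to logarithms in $n$ on every region. We have not removed that logarithmic gap for arbitrary regions. Our results concern the risk-neutral objective, and the corresponding question for value-at-risk is not addressed here.

## A Supplementary for Section 3

### A.1 Essential Lemmas

Let $\mu$ be the empirical measure of $z_0,z_1,\dots,z_T$. By exchangeability, $z_0$ has conditional law $\mu$ given $\mu$. Write $|Q|$ for the volume of a cube. For a dyadic cube with $\mu(Q)>0$, put

$$
\lambda(Q)=\frac{|Q|}{\mu(Q)},\qquad \underline\lambda(Q)=\min_{Q'\supseteq Q}\lambda(Q')\le1,
$$

where the minimum is over dyadic cubes in $[0,1]^d$. Let $\lambda_j$ and $\underline\lambda_j$ be the values at $Q_j(z_0)$, and define

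$$
W=\sup_{j\ge0}\lambda_j\underline\lambda_j^{-3/4}\ge1,\qquad \tilde h_j=h_j\,\underline\lambda_j^{-1/(2d)}.
$$

Since $\lambda_{j+1}\ge2^{-d}\lambda_j$ and $M_j=(T+1)\mu(Q_j(z_0))$, we have

$$
\tilde h_j\ge h_j,\qquad \frac12\le\frac{\tilde h_{j+1}}{\tilde h_j}\le\frac1{\sqrt2},\qquad \frac1{M_j}\le\frac{W\underline\lambda_j^{1/4}}{T\tilde h_j^d}\le\frac{W}{Th_j^d}. \tag{7}
$$

The first lemma takes the place of a density assumption.

**Lemma 1.** *For all $t>0$, $\mathbb P(W>t)\lesssim1/t$.*

*Proof.* Fix $\mu$ and an integer $a\ge0$. The maximal cubes with $\lambda(Q)\le2^{-a}$ are disjoint and have total volume at most $2^{-a}$. Among their subcubes, the maximal ones with $\lambda(Q')>t'$ therefore have total $\mu$-mass at most $2^{-a}/t'$.

If $W>t$, there are $j$ and $a$ with $2^{-a-1}<\underline\lambda_j\le2^{-a}$ and $\lambda_j>t2^{-3(a+1)/4}$. Hence

$$
\mathbb P(W>t)\le\frac1t\sum_{a\ge0}2^{-a}\,2^{3(a+1)/4}\lesssim\frac1t. \qquad\square
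$$

**Lemma 2.** *For each $y\in[1,n]$ there is a level $k=k(y)\ge j_+$ such that*

$$
L\tilde h_k^s\le\rho(y\ell_y)^\kappa\qquad\text{and}\qquad w_k\lesssim\sqrt W\big(\rho\,y^{-1/q}\ell_y^\kappa+\Delta\big).
$$

*Proof.* Take the smallest $k\ge j_+$ with $\nu(\tilde h_k)\le y\ell_y$. The first claim follows from (3). Note that $\nu(h_{j_*})\asymp n$.

If $k=0>j_*$, then $TL^2<n$ and $-j_*\lesssim\log(en/(TL^2))$. Since $M_0=T+1$, we get $w_0\lesssim\Delta$.

In all other cases $\nu(\tilde h_k)\gtrsim y\ell_y$. For $k>j_+$, this follows from minimality and (7). For $k=j_*$, it follows from $\nu(\tilde h_k)\ge n\ge y\ell_y$. Therefore

$$
k-j_*\asymp\log\frac{\nu(h_{j_*})}{\nu(h_k)}\lesssim\ell_y+\log(1/\underline\lambda_k).
$$

The function $x^{1/4}\log(1/x)$ is bounded on $(0,1]$. So (7) and (3) give

$$
w_k^2\lesssim\frac{W\ell_y}{T\tilde h_k^d}\lesssim W\rho^2\,\ell_y\,(y\ell_y)^{-2/q}=W\rho^2y^{-2/q}\ell_y^{2\kappa}. \qquad\square
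$$

Split the error of each average as $\bar r_j-\theta(z_0)=B_j+\xi_j$, where

$$
B_j=\mathbb E_\mu[\theta\mid Q_j(z_0)]-\theta(z_0),\qquad
\xi_j=\frac1{M_j}\Big(\sum_{t\in S_j}(r_t-\theta(z_t))-\theta(z_0)\Big).
$$

By (2), $\|B_j\|_2\lesssim Lh_j^s$. For each coordinate $i$, set

$$
a_i=\inf_{k\ge j_+}\Big\{2w_k+\sup_{j\ge k}|B_{ji}|\Big\},\qquad \eta_i=\sup_{j\ge j_+}\big(|\xi_{ji}|-w_j\big)_+ .
$$

**Lemma 3.** *We have $|\hat\theta_i-\theta_i(z_0)|\le a_i+\eta_i$ for all $i$. Moreover, $\mathbb P(\|\eta\|_q>\rho t)\lesssim t^{-2}$.*

*Proof.* After the projection at level $k$, the error in coordinate $i$ is at most

$$
|B_{ki}|+|\xi_{ki}|+w_k\le2w_k+|B_{ki}|+\eta_i.
$$

Projection onto an interval $J$ satisfies $|\Pi_J(v)-v'|\le\max\{|v-v'|,\operatorname{dist}(v',J)\}$. At level $j$, the distance from $\theta_i(z_0)$ to the interval is at most $|B_{ji}|+\eta_i$. The first claim follows by induction on $j>k$.

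Now condition on all covariates. Hoeffding's inequality gives $\mathbb P(\sqrt{M_j}\,|\xi_{ji}|>1+t)\le2e^{-t^2/2}$, and therefore

$$
\mathbb P\big(\sqrt{M_j}(|\xi_{ji}|-w_j)>t\big)\le2e^{-3d(j-j_*)}e^{-t^2/2}.
$$

Integrate this bound, and use (7), $q\le6$ and (3):

$$
\mathbb E[\eta_i^q\mid z_0,\dots,z_T]\lesssim\Big(\frac{W}{Th_{j_*}^d}\Big)^{q/2}\sum_{l\ge0}(8e^{-3})^{dl}\lesssim\frac{W^{q/2}\rho^q}{n}.
$$

Summing over $i$ gives $\mathbb P(\|\eta\|_q>\rho t)\lesssim\mathbb E\min\{1,(W/t^2)^{q/2}\}$. This is $\lesssim t^{-2}$ by Lemma 1, because $q>2$. $\square$

The last lemma expresses the fact that all scales share one Lipschitz bound.

**Lemma 4.** *If $s=1$, there are random variables $G_i\ge0$ with $\mathbb E\sum_iG_i^2\lesssim L^2$ such that $|B_{ji}|\lesssim\tilde h_jG_i$ for all $i$ and $j$.*

*Proof.* Fix $\mu$. For $z$ in its support and $y\in[0,1]^d$, define

$$
\mathcal Mf(z)=\sup_{Q\ni z}\frac{\underline\lambda(Q)^{1/(2d)}}{|Q|}\int_Q|f|,\qquad
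\omega(y)=\sup_{Q\ni y}\Big(\frac{\mu(Q)}{|Q|}\Big)^{1-1/(2d)}.
$$

The suprema are over dyadic cubes, and unmarked integrals are with respect to Lebesgue measure. The cubes with $\mu(Q)>t|Q|$ cover volume at most $1/t$. Integrating this tail gives $\int\omega\le2d$.

If the term for $Q$ in $\mathcal Mf$ exceeds $t$, then

$$
\mu(Q)=\frac{|Q|}{\lambda(Q)}\le\frac{\lambda(Q)^{1/(2d)-1}}{t}\int_Q|f|\le\frac1t\int_Q|f|\,\omega .
$$

Summing over the maximal such cubes yields $\mu(\mathcal Mf>t)\le t^{-1}\int|f|\omega$. We also have $\mathcal Mf\le\|f\|_\infty$. Splitting $f$ at height $t/2$ therefore gives

$$
\mu(\mathcal Mf>t)\le\frac2t\int_{|f|>t/2}|f|\,\omega,\qquad\text{and hence}\qquad\int(\mathcal Mf)^2\,d\mu\le8\int f^2\omega .
$$

Put $g_i=\mathcal M\|\nabla\theta_i\|_2$. Almost everywhere $\sum_i\|\nabla\theta_i\|_2^2\le dL^2$, so $\int\sum_ig_i^2\,d\mu\le16d^2L^2$.

Let $z\in Q_j(z_0)$ be in the support of $\mu$. Telescope the Lebesgue averages of $\theta_i$ over the cubes $Q_l(z)$, $l\ge j$, and apply the $L^1$ Poincaré inequality on each cube. This gives

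$$
\Big|\theta_i(z)-\frac1{h_j^d}\int_{Q_j(z_0)}\theta_i\Big|
\lesssim\sum_{l\ge j}\frac{h_l}{h_l^d}\int_{Q_l(z)}\|\nabla\theta_i\|_2
\le g_i(z)\sum_{l\ge j}h_l\,\underline\lambda(Q_l(z))^{-1/(2d)}
\lesssim\tilde h_j\,g_i(z).
$$

The last step uses the geometric decay in (7), which holds along the cubes of $z$ as well.

We may thus take $G_i=g_i(z_0)+\sup_j\mathbb E_\mu[g_i\mid Q_j(z_0)]$. Doob's $L^2$ inequality under $\mu$ gives the moment bound. $\square$

### A.2 Proof of Proposition 1 and Corollary 1

We first bound $\sum_i|u_i|a_i$.

*Case $s<1$.* Fix a rank $i$, and let $k=k(i)$ be given by Lemma 2. The vector with entries $\sup_{j\ge k}|B_{ji'}|$, $1\le i'\le n$, has squared Euclidean norm at most $\sum_{j\ge k}\|B_j\|_2^2\lesssim L^2h_k^{2s}$. Hence

$$
a_i^*\lesssim w_k+i^{-1/2}Lh_k^s\lesssim\sqrt W\big(\rho\,i^{-1/q}\ell_i^\kappa+\Delta\big).
$$

By the rearrangement inequality, $\sum_i|u_i|a_i\lesssim\sqrt W(\rho\|u\|_\diamond+\Delta\|u\|_1)$. Put $H=1$ in this case.

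*Case $s=1$.* Put

$$
H=\max\{1,\|G\|_2/L\},\qquad\beta_i=\max\{G_i/(HL),\,n^{-1/2}\}.
$$

Then $\mathbb EH^2\lesssim1$, $\beta_i^{-2}\in[1,n]$ and $\sum_i\beta_i^2\le2$. Apply Lemma 2 with $y=\beta_i^{-2}$, together with Lemma 4, to obtain

$$
a_i\lesssim(H+\sqrt W)\big(\rho\,\beta_i^{2/q}\log^\kappa(en\beta_i^2)+\Delta\big).
$$

The right side increases with $\beta_i$. Since $(\beta_i^*)^2\le2/i$, we have $\log(en(\beta_i^*)^2)\le2\ell_i$. Rearrangement and Hölder's inequality now give

$$
\sum_i|u_i|a_i\lesssim(H+\sqrt W)\Big(\rho\sum_iu_i^*\ell_i^\kappa(\beta_i^*)^{2/q}+\Delta\|u\|_1\Big)
\lesssim(H+\sqrt W)\big(\rho\|u\|_\diamond+\Delta\|u\|_1\big).
$$

*Both cases.* By Lemma 6, $\sum_i|u_i|\eta_i\le\|u\|_p\|\eta\|_q\le\|u\|_\diamond\|\eta\|_q$. So (5) holds with

$$
Z=C(H+\sqrt W)+\|\eta\|_q/\rho.
$$

Its tail bound follows from Lemmas 1 and 3 and from $\mathbb EH^2\lesssim1$. Optimality of $\hat x$ gives $\operatorname{Reg}(\hat x)\le(\theta(z_0)-\hat\theta)^\top(\hat x-x^{\rm opt})$, which proves the regret bound.

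For the corollary, (5) shows that with probability $1-\delta$ we have $|x^\top(\hat\theta-\theta(z_0))|\le\operatorname{pen}(x)$ for all $x$. On this event the penalized objective lies between the true cost and the true cost plus $2\operatorname{pen}(x)$. Compare its values at $\tilde x$ and $x^{\rm opt}$. $\square$

### A.3 Proof of Proposition 2

By Lemma 6, $D_\diamond(\mathcal X)\le\ell_1^\kappa+n^{-1/p}\|\mathbf 1\|_\diamond\lesssim\ell_1^\kappa$. Proposition 1 gives the first claim. For the second, take uniform covariates. Regret on a box is a sum of nonnegative terms, one for each coordinate.

*Small bandwidths.* Let $\hat f=0$ and $\alpha=\gamma(1+Th^d)^{-1/2}$ for a small constant $\gamma$. Draw independent uniform signs $\zeta_i$. Give the residual independent coordinates with the laws $F_{\zeta_i\alpha}$ of Lemma 8, regardless of $z$.

The rule uses only the samples in its window, whose expected number is at most $2^dTh^d$. Lemma 8, applied to each coordinate $i\ge2$, gives expected regret

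$$
\gtrsim n^{1-1/p}\alpha\gtrsim\sqrt{\frac{n^{1-2\kappa}}{1+Th^d}}. \tag{8}
$$

*Large bandwidths.* Let $h'=\min\{h,1\}$. Choose a dyadic $h_j\in(\gamma h'/2,\gamma h']$, and put $\alpha=h_j^s/4$. Draw independent uniform signs $\zeta_Q$ for the cubes of level $j$. With the bump $\phi_j$ of Lemma 7, set

$$
\theta(z)=\alpha\,\phi_j(z)\,\zeta_{Q_j(z)}\,e_1,\qquad \hat f=-\theta/2.
$$

Let $r$ be $\theta(z)$ plus independent uniform noise on $[-\frac12,\frac12]^n$. This law is in $\mathfrak P$.

The window meets the unit cube in volume at least $(h')^d$. Given $z_0$, the total normalized kernel weight of the samples in $Q_j(z_0)$ thus has expectation $\lesssim\gamma^d$. For small $\gamma$, this weight is below $1/2$ with probability at least $1/2$.

Suppose that this happens, that $\phi_j(z_0)=1$, and that $\zeta_{Q_j(z_0)}=-1$. The true first cost is then $-\alpha/2$. Its estimate is a positive number plus a term, from the noise and the other signs, that is symmetric given the covariates. With conditional probability at least $1/2$, the estimate is positive. The rule then sets $x_1=0$, whatever $\varepsilon$ is, and loses $\alpha/4$. Hence the expected regret is $\gtrsim(h')^s$.

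In each construction, some fixed choice of signs does at least as badly as the average. Let $h_\circ=(n^{1-2\kappa}/T)^{1/(2s+d)}$, so that $h_\circ\le1$ and $Th_\circ^d\ge1$. Use (8) when $h\le h_\circ$ and the second construction otherwise. Both give regret $\gtrsim h_\circ^s=n^{\kappa(1-2\kappa)}T^{-\kappa}$. $\square$

## B Supplementary for Section 4

### B.1 A Multiscale Lower Bound

Let $1\le m\le n$ and $m'=\min\{m,\lfloor n/4\rfloor\}\ge m/8$. Starting from coordinate 1, form consecutive blocks $I_1,\dots,I_{m'}$ of sizes $n_i=\lfloor\sqrt{n/i}\rfloor\ge2$. The first $i$ blocks use at most $2\sqrt{ni}\le n$ coordinates. It follows that

$$
\log n_i\asymp\ell_i,\qquad\ell_i\le3\ell_a\quad\text{for all }a\in I_i. \tag{9}
$$

**Lemma 5.** *Assume (6) and $TL^2\ge m\ell_m$. Let $u\in\mathbb R^n$ be nonnegative, nonincreasing and supported on $\{1,\dots,m\}$. Suppose that a region $\mathcal X$ contains every vector $\sum_{i\le m'}u_ie_{a_i}$ with $a_i\in I_i$, and that $\|x\|_\diamond\le\|u\|_\diamond$ on $\mathcal X$. Then $R_T(\mathcal X)\gtrsim\rho\|u\|_\diamond$.*

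*Proof.* We build a prior whose amplitude is proportional to a small constant $\gamma$. Knowing $\theta$ will be worth order $\gamma\rho\|u\|_\diamond$, while any rule gains only $o(\gamma)\rho\|u\|_\diamond$. Hidden constants do not depend on $\gamma$, and $i$ ranges over $1,\dots,m'$.

*Step 1: dividing the smoothness among the blocks.* If $s<1$, put $\beta_i=i^{-1/2}$. If $s=1$, choose $\beta^\circ\ge0$ with $\|\beta^\circ\|_2=1$ to maximize $\sum_iu_i\ell_i^\kappa(\beta_i^\circ)^{2/q}$, and put

$$
\beta_i^2=(\beta_i^\circ)^2+\frac{\ell_i}{m\ell_m}.
$$

In this case $\sum_i\beta_i^2\le3$, because $\sum_{i\le m}\ell_i\le2m\ell_m$.

The summands in (4) decrease, so the first $m'$ of them carry at least one eighth of the sum. In both cases, therefore,

$$
\sum_iu_i\ell_i^\kappa\beta_i^{2/q}\ge\tfrac18\|u\|_\diamond,\qquad \ell_i/\beta_i^2\le m\ell_m\le\nu(1). \tag{10}
$$

Let $j_i$ be the smallest $j\ge0$ with $\nu(h_j)\le\ell_i/\beta_i^2$. By (10), $\nu(h_{j_i})\asymp\ell_i/\beta_i^2$. Set $\alpha_i=\gamma\beta_iLh_{j_i}^s$. Then

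$$
\alpha_i\asymp\gamma\rho\,\beta_i^{2/q}\ell_i^\kappa,\qquad Th_{j_i}^d\alpha_i^2\le\gamma^2\ell_i. \tag{11}
$$

By (6), $\alpha_i\le1/2$ when $\gamma$ is small.

*Step 2: the prior.* For each $i$ and each cube $Q$ of level $j_i$, draw $v_{i,Q}$ independently and uniformly from $\{\pm e_a:a\in I_i\}$. Put

$$
\theta(z)=\sum_i\alpha_i\,\phi_{j_i}(z)\,v_{i,Q_{j_i}(z)}.
$$

Take $\hat f=0$ and uniform covariates. Given $z$, let the residual coordinates be independent with laws $F_{\theta_a(z)}$.

We check (2). The blocks are orthogonal, so Lemma 7 gives, with $t=\|z-z'\|_2$,

$$
\|\theta(z)-\theta(z')\|_2^2\le16\gamma^2L^2\sum_i\beta_i^2h_{j_i}^{2s}\min\{1,t/h_{j_i}\}^2 .
$$

For $s=1$, the sum is at most $3t^2$.

For $s<1$, suppose that $i<i'$ and $j_i=j_{i'}$. Then $i'\ell_{i'}\lesssim i\ell_i\le i\ell_{i'}(1+\log(i'/i))$, which forces $i'\lesssim i$. Hence $\sum_{i:j_i=j}\beta_i^2\lesssim1$ for every $j$. The sum is thus at most $C\sum_jh_j^{2s}\min\{1,t/h_j\}^2\lesssim t^{2s}$. In both cases (2) holds for small $\gamma$.

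*Step 3: the value of knowing $\theta$.* Write $v_i=v_{i,Q_{j_i}(z_0)}$. In block $i$, put mass $u_i$ on the nonzero coordinate of $v_i$ if that coordinate is negative, and on another coordinate otherwise. This decision is in $\mathcal X$. Since $\mathbb E\phi_j(z_0)\ge2^{-d}$, (10) and (11) give

$$
-\mathbb E\min_{x\in\mathcal X}\theta(z_0)^\top x\ \ge\ 2^{-d-1}\sum_iu_i\alpha_i\ \gtrsim\ \gamma\rho\|u\|_\diamond. \tag{12}
$$

*Step 4: the posterior means are small.* Let $\pi_i=\mathbb E[v_i\mid\text{data},z_0]$ and $Y_i=\|\pi_i\|_2^2\in[0,1]$. Given the covariates, the $Y_i$ are independent, because the prior and the likelihood factor over blocks.

Let $\mathcal E$ be the event that $Q_j(z_0)$ contains at most $Th_j^d/\gamma$ validation points for every $j$. The dyadic cubes that violate this bound cover volume at most $\gamma$. Hence $\mathbb P(\mathcal E^c)\le\gamma$.

Condition on covariates in $\mathcal E$. Compare the residuals of block $i$ in the cube $Q_{j_i}(z_0)$ with their law under mean zero. By Lemma 8, (11) and (9), the mutual information between $v_i$ and the data is at most

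$$
4\gamma\ell_i\le\iota\log n_i,\qquad\text{where }\iota=C\gamma\le\tfrac14 .
$$

Let $v_i'$ be a fresh draw from the posterior of $v_i$, so that $\mathbb EY_i=\mathbb E\,v_i^\top v_i'$. The data-processing and Donsker–Varadhan inequalities give, for $\tau>0$,

$$
\tau\,\mathbb EY_i\le\iota\log n_i+\log\Big(1+\frac{\cosh\tau-1}{n_i}\Big)\le\iota\log n_i+\frac{\tau^2e^\tau}{2n_i}.
$$

Taking $\tau=\sqrt\iota\log n_i$ yields $\mathbb EY_i\le2\sqrt\iota$.

Define $\bar Y_b=2^{-b}\sum_{2^b\le i<2^{b+1}}Y_i$ and $\bar Y=\max_{b\ge0}\bar Y_b\le1$. Still conditionally, $\bar Y_b$ has mean at most $2\sqrt\iota$ and variance at most $2^{1-b}\sqrt\iota$. Summing the variances gives $\mathbb E\bar Y\le2\sqrt\iota+2\iota^{1/4}$. After removing the conditioning,

$$
\mathbb EY_i\lesssim\gamma^{1/2},\qquad\mathbb E\bar Y\lesssim\gamma^{1/4}. \tag{13}
$$

*Step 5: the gain of any rule.* The posterior mean of $\theta(z_0)$ is $\bar\theta=\sum_i\alpha_i\phi_{j_i}(z_0)\pi_i$. Every rule satisfies $\mathbb E\,\theta(z_0)^\top\hat x=\mathbb E\,\bar\theta^\top\hat x$. We will use that $\|\pi_i\|_\sigma^\sigma\le Y_i$ for all $\sigma\ge2$.

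If $s=1$, Hölder's inequality, (9) and (11) give

$$
|\bar\theta^\top x|\le\big\|(x_a\ell_a^\kappa)_a\big\|_p\,\big\|(\bar\theta_a\ell_a^{-\kappa})_a\big\|_q
\lesssim\gamma\rho\|x\|_\diamond\Big(\sum_i\beta_i^2Y_i\Big)^{1/q}.
$$

If $s<1$, fix $k$ and consider the average of the $k$ largest entries of $|\bar\theta|$. Put $t_b=2^b/k$. By Hölder's inequality with any exponent $\sigma\ge2$, the blocks with $2^b\le i<2^{b+1}$ contribute at most

$$
(t_b\bar Y)^{1/\sigma}\max_{2^b\le i<2^{b+1}}\alpha_i
\ \lesssim\ \gamma\rho\,k^{-1/q}\ell_k^\kappa\,(1+|\log t_b|)\,t_b^{1/\sigma-1/q}\,\bar Y^{1/\sigma}.
$$

Take $\sigma=2$ when $t_b\le1$, and $\sigma=2q$ when $t_b>1$. The terms then decay geometrically in both directions. Hence $\bar\theta_k^*\lesssim\gamma\rho\,k^{-1/q}\ell_k^\kappa\,\bar Y^{1/(2q)}$ for every $k$, and so

$$
|\bar\theta^\top x|\lesssim\gamma\rho\|x\|_\diamond\,\bar Y^{1/(2q)}.
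$$

In both cases, (13) and Jensen's inequality give

$$
-\mathbb E\,\theta(z_0)^\top\hat x\lesssim\gamma^{1+1/(8q)}\rho\|u\|_\diamond.
$$

For a small $\gamma$ depending only on $(s,d)$, this is at most half of the lower bound in (12). The Bayes regret is then $\gtrsim\rho\|u\|_\diamond$. $\square$

### B.2 Proof of Propositions 3 and 4

*Proposition 3.* The upper bound is Proposition 1 with $\Delta=0$. For the lower bound, let $u$ be the sorted absolute value of a maximizer of $\|x\|_\diamond$ over $\mathcal X$. Symmetry gives the hypotheses of Lemma 5 with $m=n$, and $D_\diamond(\mathcal X)\le2\|u\|_\diamond$. $\square$

*The table.* The first row follows from Lemma 6, since the vertices are $0/1$ vectors with at most $k$ ones.

For $s<1$, the maximum of $\|x\|_\diamond$ over $\|x\|_a\le1$ is $\|(i^{-1/q}\ell_i^\kappa)_i\|_{a'}$, where $a'$ is conjugate to $a$. This has order $\ell_1^\kappa$ for $a'>q$, order $\ell_1^{\kappa+1/q}=\ell_1^{1/2}$ for $a'=q$, and order $n^{1/a'-1/q}$ for $a'<q$.

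For $s=1$, the maximum is $\ell_1^\kappa$ when $a\le p$. When $a>p$, it is $\|(\ell_i^\kappa)_i\|_b\asymp n^{1/b}$, where $1/b=1/p-1/a$.

*Proposition 4.* Each vertex of $\mathcal X$ has at most $m$ nonzero entries and Euclidean norm at most 1. Hölder's inequality and Lemma 6 give $D_\diamond(\mathcal X)\lesssim(m\ell_m)^\kappa$ and $D_1(\mathcal X)\le2\sqrt m$. Since $TL^2\ge m\ell_m$,

$$
\Delta D_1(\mathcal X)\le2L\Big(\frac{m\ell_m}{TL^2}\Big)^{1/2}\le2\rho(m\ell_m)^\kappa.
$$

The upper bound now follows from Proposition 1.

For the lower bound, let the first $m$ entries of $u$ equal $m^{-1/2}$ and the rest equal zero. Then $\|u\|_\diamond\asymp(m\ell_m)^\kappa$. Let $I_1'$ consist of $I_1$ and all coordinates outside the blocks, and let $I_i'=I_i$ for $i\ge2$. The region

$$
\Big\{x\ge0:\ \sum_{a\in I_i'}x_a=m^{-1/2}\ \text{ for }1\le i\le m'\Big\}
$$

has $m'\le m$ constraints, lies in the unit ball, and satisfies the hypotheses of Lemma 5. $\square$

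### B.3 Proof of Proposition 5

The two upper bounds follow from Proposition 1 and Lemma 6. For the lower bound, we may assume that $\mathcal X$ is not a single point. Choose $u\in\mathcal X-\mathcal X$ and $k$ with $k^{1/p}u_k^*=D_{p,\infty}(\mathcal X)$. Let $v$ equal $\operatorname{sign}(u)$ on the $k$ largest entries of $|u|$ and zero elsewhere.

Let $j\ge0$ be the smallest level with $\nu(h_j)\le k$. Since $\nu(1)\ge n$, we have $\nu(h_j)\asymp k$. Put

$$
\alpha=\frac{Lh_j^s}{8\sqrt k}\asymp\rho\,k^{-1/q},\qquad\theta(z)=\alpha\,\phi_j(z)\,\zeta_{Q_j(z)}\,v,
$$

with independent uniform signs $\zeta_Q$. Lemma 7 gives (2). Also $\alpha\le1/8$ by (6), and $Th_j^d\alpha^2\le1/64$.

Take $\hat f=0$ and uniform covariates. Given $z$, draw a single sign $\chi$ with mean $2\alpha\phi_j(z)\zeta_{Q_j(z)}$. On the support of $v$, set $r_a=\chi v_aU_a$ with independent uniform $U_a\in[0,1]$. Let the other coordinates be independent and uniform on $[-1,1]$. Then $\mathbb E[r\mid z]=\theta(z)$, and a sample depends on the signs $\zeta_Q$ only through $\chi$.

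Condition on $z_0$ with $\phi_j(z_0)=1$, and on the signs of all other cubes. For any decision, the regrets under the two values of $\zeta_{Q_j(z_0)}$ add up to

$$
\alpha\max_{x,x'\in\mathcal X}v^\top(x-x')\ge\alpha k u_k^*.
$$

Lemma 8 gives $R_T(\mathcal X)\ge2^{-d-2}\alpha ku_k^*\gtrsim\rho D_{p,\infty}(\mathcal X)$. $\square$

## C Auxiliary Lemmas

The inequalities of Hoeffding, Pinsker and Donsker–Varadhan can be found in Boucheron, Lugosi and Massart (2013). We use the last in the form $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$.

**Lemma 6.** *For $a>0$, $b\ge0$ and $1\le k\le n$, we have $\sum_{i\le k}i^{a-1}\ell_i^b\asymp k^a\ell_k^b$, with constants depending on $(a,b)$. Moreover,*

$$
\|u\|_p\le\|u\|_\diamond\le\ell_1^{1+\kappa}\|u\|_{p,\infty}.
$$

*Proof.* The first claim follows from $\ell_k\le\ell_i\le\ell_k(1+\log(k/i))$ and comparison with an integral.

The lower bound on $\|u\|_\diamond$ is immediate for $s=1$. For $s<1$, write $u^*$ as a nonnegative combination of indicators of initial segments. The triangle inequality gives

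$$
\|u\|_p\le\sum_iu_i^*\big(i^{1/p}-(i-1)^{1/p}\big)\le\sum_iu_i^*\,i^{-1/q}.
$$

For the upper bound, use $u_i^*\le i^{-1/p}\|u\|_{p,\infty}$ and $\sum_{i\le n}1/i\le\ell_1$. $\square$

**Lemma 7.** *Let $\phi_j(z)=\min\{1,\,4\operatorname{dist}(z,\partial Q_j(z))/h_j\}$. It equals 1 on a fraction $2^{-d}$ of each cube of level $j$. For any unit vectors $v_Q$,*

$$
\big\|\phi_j(z)v_{Q_j(z)}-\phi_j(z')v_{Q_j(z')}\big\|_2\le4\min\{1,\|z-z'\|_2/h_j\}.
$$

*Proof.* The function equals 1 on the central subcube of side $h_j/2$, and it is $4/h_j$-Lipschitz on each cube. If $z$ and $z'$ lie in different cubes, the segment between them leaves the first cube before entering the second. Hence $\phi_j(z)+\phi_j(z')\le4\|z-z'\|_2/h_j$. $\square$

**Lemma 8.** *For $|a|\le1/2$, let $F_a$ be the law of $\chi U$, where $\chi$ is a sign with mean $2a$ and $U$ is independent and uniform on $[0,1]$. Then $F_a$ has mean $a$, and $\mathrm{KL}(F_a\|F_0)\le4a^2$.*

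*Suppose that a uniform sign $\zeta$ affects the observations only through signs that are independent given the covariates and $\zeta$, with means at most $2\alpha$ in absolute value. Let their expected number be at most $N$, where $N\alpha^2\le1/32$. If every decision has nonnegative losses under $\zeta=\pm1$ that add up to at least $D$, then every rule has expected loss at least $D/4$.*

*Proof.* A sign with mean $2a$ has chi-square divergence $4a^2$ from a fair sign, and this bounds the Kullback–Leibler divergence.

Under each value of $\zeta$, the law of the observations is within divergence $4N\alpha^2\le1/8$ of the law with fair signs. By Pinsker's inequality, each is within total variation $1/4$ of that law. The two laws are therefore within total variation $1/2$ of each other, and the expected loss is at least $\frac D2(1-\frac12)$. $\square$
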